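# One Slot per Expert: A Short Proof of the Structural Flexibility of S'MoRE

Claude

*Autonomous unpublished manuscript*

## Abstract

S'MoRE (Zeng et al., 2025) is a fine-tuning adapter that sends each token through a tree of low-rank experts. Its main theorem gives an exact, exponentially large count of the outputs that one token can produce as the tree varies. The original proof classifies trees up to isomorphism, applies an injectivity lemma from graph neural network theory, and invokes universal approximation. We give a proof that needs none of these steps. A bias with entries $\pm1$ makes a ReLU write each expert's message into that expert's own coordinate, so the outputs of a layer can be listed and counted directly. The proof is one short induction and cites no result. It also gives a stronger statement: the non-linearity can be a plain ReLU at the model's existing widths, where the original proof uses an MLP of unspecified size.

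## 1 Introduction

Parameter-efficient fine-tuning adapts a large language model by training a small module next to its frozen weights. Low-rank adapters (Hu et al., 2022) keep this module small, and mixtures of experts (Shazeer et al., 2017) let different tokens use different parts of it. S'MoRE (Zeng et al., 2025) combines the two and stacks the experts in layers. Its router picks a tree of experts, so the output can depend on how the chosen experts are connected.

Zeng et al. measure this effect by *structural flexibility*, the number of different outputs that routing can produce from one token. Suppose layer $\ell+1$ has $s_\ell$ experts and each parent picks $f_\ell$ of them. Their main result (Theorem 3.4 of the NeurIPS version) says that, with an MLP as the non-linearity, some parameters attain

$$
\Gamma:=\prod_{\ell=0}^{L-1}\binom{s_\ell}{f_\ell}^{F_{\ell+1}},\qquad\text{where } F_\ell:=\prod_{i=\ell}^{L-1}f_i,\quad F_L:=1,
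$$

on every token.

Their proof, the only earlier one we know, has two drawbacks. 1) It is indirect. One induction counts isomorphism classes of trees, and a second separates the classes using an external lemma on injective sums. 2) It obtains the MLP from universal approximation without bounding its size, so it does not settle the case of a bare ReLU, which the authors suggest for practice. The external lemma is designed for arbitrary multisets, and S'MoRE needs much less: *the children of one parent are always different experts, and the layer has at least as many coordinates as experts.*

**Proposed work.** We give each expert one coordinate, its *slot*. A child compresses its input to one positive number and writes that number in its slot. Siblings use different slots, so summing their messages loses nothing. This yields 1) a self-contained proof of the full theorem by a single induction, 2) the same count with a plain ReLU, and 3) short extensions to shared experts, bias-free layers and other activations.

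## 2 Background and Related Work

**Structural flexibility.** The model and the formula for $\Gamma$ are due to Zeng et al. (2025). We keep two devices from their proof: each expert has a bias, and the low-rank matrices are set to zero. They also derived the recursion in Eq. 4 below, for isomorphism classes of trees. We obtain it for the outputs themselves, which removes the need to match trees with outputs.

**Injective sum aggregation.** Zaheer et al. (2017) and Xu et al. (2019) encode sets and multisets as sums; Lemma 5 of the latter is the one Zeng et al. use. Morris et al. (2019) and Aamand et al. (2022) simulate the Weisfeiler–Leman test with networks whose size depends on the graph size. Amir et al. (2023) and Bravo et al. (2024) achieve this with one feature per node and analytic non-polynomial activations. These results handle general neighborhoods. Substituting one of them into the original proof would move the separation argument into the cited theorem, whereas our proof carries it out with one identity.

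**Separate coordinates for separate elements.** The closest idea we know is in Reshef and Dym (2025, §4). For multisets without repeated points, they cut space into small cubes and give each cube its own block of output coordinates, using piecewise linear interpolation. Writing a structure as a sum of values bound to role vectors goes back to Smolensky (1990). Our other two ingredients are also standard: a negative offset switches off a ReLU, and a generic linear functional separates a finite set (see, e.g., Zhang et al., 2017). Our contribution is to combine them within one S'MoRE layer, where all experts share the matrix that acts on the previous layer's output.

### 2.1 Preliminaries

We write $e_n$ for the $n$-th standard basis vector, $\mathbf 1$ for the all-ones vector, and $[s]=\{1,\dots,s\}$. The map $\mathrm{ReLU}(z)=\max(z,0)$ acts coordinatewise.

**S'MoRE formulation.** Fix a depth $L\ge1$ and, for $0\le\ell<L$, integers $1\le f_\ell\le s_\ell$ and ranks $r_\ell\ge1$. The widths are $d_0=0$ and $d_{\ell+1}=d_\ell+s_\ell r_\ell$. Layer $\ell+1$ has a matrix $W_\ell\in\mathbb R^{d_{\ell+1}\times d_\ell}$, and each of its experts $n\in[s_\ell]$ has parameters

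$$
A_\ell^n\in\mathbb R^{r_\ell\times d},\qquad B_\ell^n\in\mathbb R^{d_{\ell+1}\times r_\ell},\qquad b_\ell^n\in\mathbb R^{d_{\ell+1}}.
$$

Let $\Theta$ denote all these parameters. Given a token $x\in\mathbb R^d$, a parent selects a set $N\subseteq[s_\ell]$ of $f_\ell$ children and computes

$$
\sum_{n\in N}\sigma\big(B_\ell^nA_\ell^n\,x+W_\ell\,y_n+b_\ell^n\big).\tag{1}
$$

Here $\sigma$ is the non-linearity, and $y_n\in\mathbb R^{d_\ell}$ is what child $n$ has computed in the same way from its own children. For $\ell=0$, $y_n$ is the empty vector. The root, which selects from layer $L$, produces the output $x_L$.

Eq. 1 is the rule for which Zeng et al. prove their theorem (their Appendix C.2.3). As there, selected experts have router weight 1 and every expert has a bias. Proposition 3.3 shows that the theorem needs the bias.

**Reachable outputs.** The theorem assumes an ideal router, which may choose the subtree below each child freely. Let $Y_\ell$ be the set of possible values after $\ell$ layers. Then $Y_0=\mathbb R^0$ is a single point, and

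$$
Y_{\ell+1}=\big\{\text{values of Eq. 1}\;:\;N\subseteq[s_\ell],\ |N|=f_\ell,\ y_n\in Y_\ell\text{ for each }n\in N\big\}.\tag{2}
$$

These sets are finite. The number of distinct outputs is $\mathrm{dist}(x;\Theta):=|Y_L|$, and the structural flexibility is $\min_x\mathrm{dist}(x;\Theta)$.

## 3 Slot Encoding

### 3.1 Layer Design

**Parameters.** We take $A_\ell^n=0$, $B_\ell^n=0$, $b_\ell^n=2e_n-\mathbf 1$ and $W_\ell=\mathbf 1u_\ell^\top$ for a suitable vector $u_\ell$. The bias is $+1$ in slot $n$ and $-1$ elsewhere. The matrix $W_\ell$ copies the scalar $t=u_\ell^\top y$ into every coordinate.

**Propagation.** If $|t|<1$, then $t+1$ is positive and $t-1$ is negative. Hence

$$
\mathrm{ReLU}\big(t\mathbf 1+2e_n-\mathbf 1\big)=(1+t)\,e_n.\tag{3}
$$

**Dimensionality.** The construction needs only $d_{\ell+1}\ge s_\ell$, which holds because $r_\ell\ge1$.

### 3.2 Model Capacity

**Theorem 3.1.** *Let $\sigma=\mathrm{ReLU}$. There are parameters $\Theta'$ such that $\mathrm{dist}(x;\Theta')=\Gamma$ for every $x\in\mathbb R^d$. No choice of $\sigma$, $\Theta$ and $x$ gives more than $\Gamma$ outputs.*

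ReLU is the MLP with one hidden layer and identity weight matrices. So Theorem 3.1 contains the theorem of Zeng et al., for all depths, pool sizes, fanouts and ranks.

The proof is in Appendix A.1, and its idea is as follows. *First*, by Eq. 3, the nonzero coordinates of a parent's value show which children were selected. *Second*, if $u_\ell$ separates the points of $Y_\ell$, the entry in slot $n$ shows what child $n$ computed. Thus every choice in Eq. 2 gives a different vector:

$$
|Y_{\ell+1}|=\binom{s_\ell}{f_\ell}\,|Y_\ell|^{f_\ell}.\tag{4}
$$

**Example.** Let $L=2$, $s_\ell=4$ and $f_\ell=2$. The six points of $Y_1$ are the indicator vectors of the 2-subsets of $[4]$. They are separated by $u_1=\frac1{16}(1,2,4,8,0,\dots,0)^\top$. The three trees in Figure 3 of Zeng et al. use the same experts with different connections, and give the following outputs.

| Tree | Children of top expert 1 | Children of top expert 2 | $16\,x_2$ |
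|---|---|---|---|
| (a) | $\{1,3\}$ | $\{2,4\}$ | $21e_1+26e_2$ |
| (b) | $\{1,2\}$ | $\{3,4\}$ | $19e_1+28e_2$ |
| (c) | $\{3,4\}$ | $\{1,2\}$ | $28e_1+19e_2$ |

In total there are $6\cdot6^2=216=\Gamma$ outputs.

### 3.3 Model Variants

The proof of Theorem 3.1 does not depend on anything in this subsection.

**Shared experts.** In the variant S'MoRE$^\#$, all layers use the same $s$ experts of rank $r$ and have output width $sr$. Each layer keeps its own $W_\ell$. Our construction also recovers Corollary 3.6 of Zeng et al. for this variant.

**Corollary 3.2.** *Theorem 3.1 holds for S'MoRE$^\#$, with the biases also shared across layers.*

**Layers without bias.** The main text of Zeng et al. defines the layer without $b_\ell^n$. In that model some tokens must be excluded, but excluding one hyperplane is enough.

**Proposition 3.3.** *Suppose all biases in Eq. 1 are zero.*

1. *For every $\sigma$ and $\Theta$, we have $\mathrm{dist}(0;\Theta)=1$.*
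2. *For $\sigma=\mathrm{ReLU}$ and any nonzero $a\in\mathbb R^d$, there are parameters $\Theta''$ such that $\mathrm{dist}(x;\Theta'')=\Gamma$ whenever $a^\top x\ne0$.*

**Other activations.** The construction tolerates small errors, so one may also prescribe the activation used inside the MLP.

**Corollary 3.4.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous and not a polynomial. Theorem 3.1 holds, with the same $\Theta'$, when $\sigma$ is a suitable one-hidden-layer MLP with activation $\varphi$.*

## 4 Conclusion

We proved the structural flexibility theorem for S'MoRE by giving each expert its own coordinate. The sum in each layer then keeps the children's messages apart, and the formula for $\Gamma$ follows by counting sparse vectors. A plain ReLU at the original widths already attains the largest possible flexibility.

## A Details of Theoretical Analysis

### A.1 Proof of Theorem 3.1

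**Theorem** (Theorem 3.1). *With $\sigma=\mathrm{ReLU}$, some $\Theta'$ gives $\mathrm{dist}(x;\Theta')=\Gamma$ for all $x$. No $\sigma$, $\Theta$ and $x$ give more.*

*Proof.* Set $A_\ell^n=0$, $B_\ell^n=0$ and $b_\ell^n=2e_n-\mathbf 1$, so that nothing depends on $x$. We choose $W_0,W_1,\dots$ in order.

**Choosing $W_\ell$.** The finite set $Y_\ell$ is determined by the earlier choices. Pick $u_\ell$ such that $y\mapsto u_\ell^\top y$ is injective on $Y_\ell$; this only requires avoiding finitely many hyperplanes. Shrink $u_\ell$ until $|u_\ell^\top y|<1$ on $Y_\ell$, and put $W_\ell=\mathbf 1u_\ell^\top$. (For $\ell=0$, $u_0$ is empty and $u_0^\top y=0$.) For $y\in Y_\ell$, the vector $W_\ell y+b_\ell^n$ has entry $u_\ell^\top y+1>0$ in position $n$ and $u_\ell^\top y-1<0$ elsewhere. Therefore

$$
\mathrm{ReLU}(W_\ell y+b_\ell^n)=(1+u_\ell^\top y)\,e_n.
$$

**Counting.** The set $C=\{1+u_\ell^\top y: y\in Y_\ell\}$ consists of $|Y_\ell|$ positive numbers. By Eq. 2, $Y_{\ell+1}$ is exactly the set of vectors obtained by choosing $f_\ell$ of the first $s_\ell$ coordinates, filling each with an element of $C$, and leaving all others zero. Hence $|Y_{\ell+1}|=\binom{s_\ell}{f_\ell}|Y_\ell|^{f_\ell}$, which is Eq. 4. Since $f_\ell F_{\ell+1}=F_\ell$,

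$$
|Y_{\ell+1}|^{F_{\ell+1}}=\binom{s_\ell}{f_\ell}^{F_{\ell+1}}\,|Y_\ell|^{F_\ell}.
$$

Chaining these equalities from $|Y_0|=1$ and using $F_L=1$ gives $|Y_L|=\Gamma$.

For arbitrary $\sigma$, $\Theta$ and $x$, counting the choices in Eq. 2 gives Eq. 4 with "$\le$". The same chain then gives $|Y_L|\le\Gamma$. ∎

### A.2 Proof of Corollary 3.2

**Corollary** (Corollary 3.2). *Theorem 3.1 holds for S'MoRE$^\#$ with shared biases.*

*Proof.* Appendix A.1 uses the widths only through $d_{\ell+1}\ge s_\ell$, and here $sr\ge s$. Its expert parameters $A^n=0$, $B^n=0$ and $b^n=2e_n-\mathbf 1$ are the same in every layer. So that proof applies unchanged. ∎

### A.3 Proof of Proposition 3.3

**Proposition** (Proposition 3.3). *With zero biases, (1) the token $0$ always has exactly one output, and (2) for ReLU and any $a\neq0$, some $\Theta''$ gives $\Gamma$ outputs for every $x$ with $a^\top x\ne0$.*

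*Proof.* **Part 1.** Let $x=0$. If $Y_\ell=\{y\}$, every sum in Eq. 2 equals $f_\ell\,\sigma(W_\ell y)$. By induction, every $Y_\ell$ is a single point.

**Part 2.** Since $r_\ell\ge1$, we can arrange $B_\ell^nA_\ell^n=(2e_n-\mathbf 1)a^\top$. Then $Y_\ell$ depends on $x$ only through $\tau=a^\top x$. ReLU is positively homogeneous, so multiplying $\tau$ by $c>0$ multiplies every $Y_\ell$ by $c$. It therefore suffices to treat $\tau=\pm1$. Call the corresponding sets $Y_\ell^\pm$.

Choose $W_\ell=\mathbf 1u_\ell^\top$ as in Appendix A.1, but for the finite set $Y_\ell^+\cup Y_\ell^-$. For $\tau=1$, Eq. 4 follows as before. For $\tau=-1$ and $t=u_\ell^\top y$ with $y\in Y_\ell^-$,

$$
\mathrm{ReLU}\big(t\mathbf 1-2e_n+\mathbf 1\big)=(1+t)(\mathbf 1-e_n).
$$

If $d_{\ell+1}\ge2$, the vectors $\mathbf 1-e_n$ for $n\in[d_{\ell+1}]$ form a basis. Indeed, they are the columns of $\mathbf 1\mathbf 1^\top-I$, whose eigenvalues are $d_{\ell+1}-1$ and $-1$. Counting in this basis gives Eq. 4. If $d_{\ell+1}=1$, then $\ell=0$ and $s_0=f_0=1$, so both sides of Eq. 4 equal 1. Thus $|Y_L^+|=|Y_L^-|=\Gamma$. ∎

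### A.4 Proof of Corollary 3.4

**Corollary** (Corollary 3.4). *For every continuous non-polynomial $\varphi$, some one-hidden-layer MLP $\sigma$ with activation $\varphi$ gives $\mathrm{dist}(x;\Theta')=\Gamma$ for all $x$.*

*Proof.* We use the theorem of Leshno et al. (1993): for such $\varphi$, the finite sums $g(t)=\sum_jc_j\varphi(w_jt+\beta_j)$ are uniformly dense in the continuous functions on any compact interval. Given $\varepsilon>0$, take such a $g$ within $\varepsilon$ of ReLU on $[-3,3]$. Let $\sigma$ apply $g$ to each coordinate.

Put $K=\max(1,\max_\ell\|u_\ell\|_1)$, $\delta_0=0$ and $\delta_{\ell+1}=f_\ell(\varepsilon+K\delta_\ell)$. The $\delta_\ell$ are nondecreasing, and each is a fixed multiple of $\varepsilon$. Choose $\varepsilon$ so small that $K\delta_L\le1$ and any two distinct ReLU outputs are more than $2\delta_L$ apart in the maximum norm.

Fix a routing tree. We claim that replacing ReLU by $\sigma$ moves each value after $\ell$ layers by at most $\delta_\ell$ in the maximum norm. This is clear for $\ell=0$; assume it for some $\ell<L$. The pre-activations of layer $\ell+1$ have entries in $(-2,2)$ under ReLU. They move by at most $K\delta_\ell\le1$, so they stay in $[-3,3]$. Since ReLU is 1-Lipschitz, each of the $f_\ell$ summands moves by at most $\varepsilon+K\delta_\ell$, which proves the claim.

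Trees with different ReLU outputs therefore still have different outputs, so there are at least $\Gamma$ outputs. The upper bound in Theorem 3.1 gives equality. ∎

## B Limitations

Like the original theorem, our results assume an ideal router, binary router weights and exact arithmetic. The outputs in Theorem 3.1 lie in a fixed bounded box, so some become very close as $\Gamma$ grows. The results do not say which parameters training will find. We also do not treat the variant S'MoRE\* (Corollary 3.5 of Zeng et al.). There $\sigma$ acts before the expert's identity is added, so the slot argument does not apply.
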